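\documentclass[conference]{IEEEtran}

\usepackage[sort,compress]{cite}
\usepackage{mathtools,amssymb,dsfont}

\newtheorem{problem}{Problem}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand\BLANK{\mathfrak{E}}
\newcommand\IND{\mathds{1}}
\newcommand\PR{\mathds{P}}
\newcommand\EXP{\mathds{E}}
\newcommand\FULL{\textsc{full}}
\newcommand\ACK{\textsc{ack}}
\newcommand\NONE{\textsc{none}}
\newcommand\BLIND{\textsc{blind}}

\begin{document}

\title{Complexity of remote estimation over a Gilbert-Elliott channel
with and without state feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the computational complexity of finite-horizon remote estimation
of a finite Markov source over a Gilbert-Elliott channel. The source and the
distortion matrix are part of the input, and the channel is any fixed one with
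positive rational transition probabilities. When the receiver sees the channel
state and returns it with unit delay, Chakravorty and Mahajan solve the problem
by a dynamic program over beliefs. We show that this problem is
PSPACE-complete, and that it is PSPACE-hard to approximate within a factor
$1+\varepsilon$, where $\varepsilon>0$ depends only on the channel. For some
sources with $O(T^2)$ states, every estimator within this factor of optimal
needs $\Omega(T)$ bits of memory over a horizon~$T$. When the receiver sees the
state but returns only acknowledgments, or nothing, exact optimization is
NEXP-complete. Thus, unless PSPACE equals NEXP, the dynamic program has no
polynomial-space extension to these cases. When acknowledgments are returned
and the receiver does not see the state, the problem is NP-complete.
\end{abstract}

\section{Introduction}

\subsection{Motivation and literature overview}

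We study a sensor that watches a Markov source and pays for each sample that it
sends to an estimator. The link alternates at random between an \textsc{on}
state, in which packets arrive intact, and an \textsc{off} state, in which they
are lost. Chakravorty and Mahajan~\cite{CM17,CM20} analyzed this system with
two bits of feedback per slot: an acknowledgment and the channel state. For
finite sources, they used the common information approach~\cite{NMT13} to
obtain a dynamic program whose state contains the receiver's belief. For scalar
autoregressive sources with symmetric unimodal noise and even increasing
distortion, they showed that the belief can be discarded. As on a lossless
link~\cite{LM11,NBTV13}, the estimator then needs only the last packet and its
time stamp.

Two improvements of the result for finite sources suggest themselves. One could
try to replace the belief, which depends on all channel states since the last
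packet, by something much smaller. One could also try to do without the state
bit in the feedback. Weaker forms of feedback have since been studied for
linear sources~\cite{DSB25,SAB26} and for controlled Markov
processes~\cite{PCMZG26}. In this paper we prove lower bounds that limit both
improvements.

The closest lower bounds concern general control problems. Finite-horizon
partially observed Markov decision problems are PSPACE-complete~\cite{PT87} and
hard to approximate~\cite{LGM01}. Their two-agent versions are
NEXP-complete~\cite{BGIZ02}, and return to PSPACE when the agents share their
observations~\cite{PT02}. For joint scheduling and control or estimation over a
costly lossless link, computational hardness is discussed by Talli et
al.~\cite{Talli24}; see also~\cite{PCMZG26}. The finite-horizon estimation
problem on a lossless link is in NP (Remark~\ref{rem:lossless}), so the bounds
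below depend on the packet drops. We are not aware of earlier PSPACE or NEXP
lower bounds for remote estimation.

The general reductions do not apply here, because remote estimation has the
following restrictions.
\begin{enumerate}
  \item[(R1)] Neither agent influences the source or the channel, so the state
    cannot record a decision and check it later.
  \item[(R2)] The transmitter sees the whole source state, and one packet
    discloses all of it to the receiver.
  \item[(R3)] The receiver's only other observations come from a fixed
    two-state channel.
\end{enumerate}
Our constructions work on the event that no packet has arrived. The agents
cannot change the source, but they can choose which symbol goes untransmitted.
Conditioned on silence in an \textsc{on} slot, the source has produced that
symbol, and so it can remember their choice. Without state feedback, one
decision of the transmitter must also suit many channel histories at once. This
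couples exponentially many decisions of the receiver.

\subsection{The communication system}

We use the model of~\cite{CM17} over the slots $t=0,\dots,T$.

\subsubsection{Source model}
The source $\{X_t\}$ is a Markov chain on a finite set $\mathcal X$, with
initial law $\pi_0$ and transition matrix~$P$.

\subsubsection{Channel model}
The state $S_t\in\{0,1\}$, where $1$ stands for \textsc{on}, is a Markov chain
with transition matrix $Q$ and $S_{-1}=1$. It is independent of the source.
Throughout the paper, $Q$ is fixed, its entries are rational, and
\[
  q \coloneqq \min_{s,s'} Q_{ss'} > 0 .
\]
Memoryless packet drops are the case of equal rows. All constants may depend
on~$Q$.

\subsubsection{The transmitter}
The transmitter picks $U_t\in\{0,1\}$ and pays $\lambda U_t$. The channel
output is
\[
  Y_t=\begin{cases}
    X_t, & \text{if $S_t=1$ and $U_t=1$},\\
    \BLANK_1, & \text{if $S_t=1$ and $U_t=0$},\\
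    \BLANK_0, & \text{if $S_t=0$}.
  \end{cases}
\]
The first kind of output is a \emph{packet} and the other two are
\emph{blanks}. Note that $Y_t$ determines $S_t$. Let $\bar Y_t$ be $Y_t$ with
the two blanks merged into one symbol. For the transmitter, learning $\bar Y_t$
is the same as learning whether a packet arrived.

\subsubsection{The receiver}
The receiver picks $\hat X_t\in\mathcal X$ and pays $d(X_t,\hat X_t)\ge 0$.

\subsection{Information structures and problem formulation}

The transmitter always knows $X_{0:t}$ and $U_{0:t-1}$. We compare four
choices of the remaining information.
\begin{center}
\begin{tabular}{llll}
  \hline
  Name & Transmitter & Receiver & Complete for\\
  \hline
  \BLIND & $\bar Y_{0:t-1}$ & $\bar Y_{0:t}$ & NP\\
  \FULL  & $Y_{0:t-1}$ & $Y_{0:t}$ & PSPACE\\
  \ACK   & $\bar Y_{0:t-1}$ & $Y_{0:t}$ & NEXP\\
  \NONE  & nothing & $Y_{0:t}$ & NEXP\\
  \hline
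\end{tabular}
\end{center}
The structure of~\cite{CM17} is \FULL, and the last column summarizes our
results. A \emph{strategy} $(f,g)$ consists of maps $f_t$ and $g_t$ from the
information of the two agents to $U_t$ and $\hat X_t$. Every strategy for any
of the four structures is also a strategy for \FULL. Its cost is
\[
  J(f,g)=\EXP\Big[\sum_{t=0}^T \lambda U_t+d(X_t,\hat X_t)\Big],
\]
and $J^*$ denotes the minimum cost under the structure being discussed.
Randomization does not lower this minimum.

\begin{problem}\label{prob}
  Given $\pi_0$, $P$, $d$, $\lambda$ and a bound $\beta$ as explicit lists of
  rational numbers, and $T$ in unary, decide whether $J^*\le\beta$.
\end{problem}

Hardness refers to polynomial-time many-one reductions. To \emph{approximate
$J^*$ within $1+\varepsilon$} is to output a number in
$[J^*,(1+\varepsilon)J^*]$.

\section{Main results}

\subsection{Channel state known to both agents or to neither}

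\begin{theorem}\label{thm:pspace}
  There is an $\varepsilon>0$, depending only on $Q$, such that:
  \begin{enumerate}
    \item Under \FULL, Problem~\ref{prob} is PSPACE-complete, and
      approximating $J^*$ within $1+\varepsilon$ is PSPACE-hard.
    \item Under \BLIND, Problem~\ref{prob} is NP-complete, and approximating
      $J^*$ within $1+\varepsilon$ is NP-hard.
  \end{enumerate}
  The lower bounds hold with $\lambda=1$, with $d(x,x)=0$ for all $x$, and with
  $d$ bounded by a constant.
\end{theorem}

The proof embeds a game against nature in the estimation problem. The player
moves by choosing which of two equally likely symbols is conveyed by silence,
and nature moves through the channel. The upper bounds of all three theorems
are proved in Section~\ref{sec:upper}, and the lower bounds of this one in
Section~\ref{sec:full}.

The same embedding gives a bound that needs no complexity assumption. An
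estimator \emph{uses $\ell$ bits of memory} if there are $Z_t\in\{0,1\}^\ell$,
with $Z_{-1}$ constant, such that $(Z_t,\hat X_t)$ is a function of $t$,
$Z_{t-1}$ and the receiver's observation in slot~$t$.

\begin{theorem}\label{thm:memory}
  The memory needed at the receiver is as follows.
  \begin{enumerate}
    \item Every instance has an optimal strategy whose estimator uses
      $O(\log(T|\mathcal X|))$ bits under \BLIND, and one whose estimator uses
      $T+O(\log(T|\mathcal X|))$ bits under \FULL.
    \item There are $\varepsilon,c>0$, depending only on $Q$, and for
      infinitely many $T$ an instance with $|\mathcal X|=O(T^2)$, with the
      following property. Under \FULL, if $J(f,g)\le(1+\varepsilon)J^*$ and $g$
      uses $\ell$ bits, then $\ell\ge cT$.
  \end{enumerate}
\end{theorem}

\begin{remark}
  Storing the entire channel history takes $T+1$ bits. So, in the worst case,
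  no recursively updated substitute for the belief of~\cite[Theorem~1]{CM17}
  saves more than a constant factor over doing that. In particular, every
  estimator based on the last packet, its time stamp and the last $o(T)$
  channel states loses a constant factor on these instances.
\end{remark}

\subsection{Channel state known only to the receiver}

\begin{theorem}\label{thm:nexp}
  Under each of \ACK\ and \NONE, Problem~\ref{prob} is NEXP-complete. The lower
  bound holds with $\lambda=1$ and $d(x,x)=0$ for all~$x$.
\end{theorem}

As in~\cite{BGIZ02}, we reduce from tiling an exponentially large square. The
times of the failed transmissions name a cell, and the transmitter's last
decision names a tile for it. An additional outage leaves the receiver
undecided between two cells. The transmitter does not see this outage, so its
tiles for the two cells have to match. The details are in
Section~\ref{sec:ack}.

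\begin{remark}
  By the time hierarchy theorem, these two problems have no polynomial-time
  algorithm. Unless PSPACE equals NEXP, they also have no dynamic program that
  can be evaluated in polynomial space, as that of~\cite{CM17} can. This holds
  even for memoryless drops, where the state bit says nothing about the future
  of the channel.
\end{remark}

\begin{remark}
  The constants $\varepsilon$ that we obtain are very small.
  Theorem~\ref{thm:nexp} concerns exact optimization, and the gap in its
  reduction is exponentially small. All the lower bounds use distortion
  matrices built for the purpose.
\end{remark}

\section{Proof of the upper bounds}\label{sec:upper}

\subsection{Restarting after a packet}

\begin{lemma}\label{lem:restart}
  Under \FULL\ and under \BLIND, there is an optimal strategy in which
  $\hat X_t$ depends only on $t$, the time $t_0\le t$ and the content of the
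  last packet, and the receiver's observations after $t_0$. (Put $t_0=-1$ if
  there has been no packet.)
\end{lemma}
\begin{IEEEproof}
  Condition on the history of all variables up to the first packet, say $x$ at
  time $t_0$. The source and the channel then evolve as in a new system started
  from $X_{t_0}=x$ and $S_{t_0}=1$, and the rest of the strategy is a strategy
  for that system. Both agents know $(t_0,x)$ in all later slots. Hence the
  cost does not increase if $\hat X_{t_0}$ minimizes $d(x,\cdot)$ and the agents
  then switch to an optimal strategy for the new system. Induction on the
  number of slots completes the proof.
\end{IEEEproof}

After $t_0$ the observations are blanks, which carry one bit each under \FULL\
and none under \BLIND. This proves part~1 of Theorem~\ref{thm:memory}.

\subsection{Membership in NP, PSPACE and NEXP}

Under \BLIND, the estimator of Lemma~\ref{lem:restart} is a table of polynomial
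size indexed by $(t,t_0,X_{t_0})$. Guess this table. When the transmitter acts
in slot $t$, let $t_0$ and $t_1$ be the times of the last packet and of the
last transmission, each $-1$ if there is none. The transmitter knows $S_{t_1}$,
which is $1$ if $t_1=t_0$ and $0$ otherwise. Given its information, the law of
$S_t$ is the corresponding row of $Q^{t-t_1}$. Its best response therefore
solves a Markov decision problem with state $(t,X_t,t_0,X_{t_0},t_1)$. Backward
induction gives the exact value in polynomial time, so Problem~\ref{prob} is
in~NP.

\begin{remark}\label{rem:lossless}
  This argument does not use $q>0$, so it also covers a lossless link.
\end{remark}

Under \FULL, write the dynamic program of~\cite[Theorem~1]{CM17} with
unnormalized beliefs. It states that $J^*=\mathcal V_0(1,\pi_0)$, where
$\mathcal V_{T+1}=0$ and
\begin{multline*}
  \mathcal V_t(s,\pi)=\min_{\varphi\colon\mathcal X\to\{0,1\}}
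  \Big\{\lambda\sum_x\varphi(x)\pi(x)\\
  +\sum_y\Big[\min_{\hat x}\sum_x d(x,\hat x)\pi^y(x)
  +\mathcal V_{t+1}(s^y,\pi^yP)\Big]\Big\}.
\end{multline*}
Here $s^y$ is the channel state indicated by the output $y$, and $\pi^y(x)$ is
$\pi(x)$ times the probability of $y$ given $X_t=x$, $U_t=\varphi(x)$ and
$S_{t-1}=s$. Evaluate the recursion depth first. Its depth is $T+1$, and all
numbers in it have polynomial length, since they share a denominator that is an
$O(T)$-th power of the product of the denominators of the input and of $Q$.
Thus Problem~\ref{prob} is in PSPACE.

Under \ACK\ and \NONE, guess the exponentially large tables of $f$ and $g$, and
sum the cost over all source and channel paths. This puts Problem~\ref{prob} in
NEXP.

\section{Proof of the lower bounds in Theorems~\ref{thm:pspace}
and~\ref{thm:memory}}\label{sec:full}

\subsection{Driven sources}

From now on, $\lambda=1$ and $M\coloneqq 2/q$. It is convenient to let the
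receiver give an \emph{answer} $c$ from a separate finite set $\mathcal C$, with
distortion $\rho(x,c)\ge0$. In our constructions every state $x$ has an answer
$\chi(x)$ with $\rho(x,\chi(x))=0$. To return to Problem~\ref{prob}, add the
answers to $\mathcal X$ as unreachable absorbing states, and put $\chi(c)=c$,
$d(x,\hat x)=\rho(x,\chi(\hat x))$ and $d(c,\cdot)=0$. The two problems are
equivalent, and $d$ vanishes on the diagonal. Our source states include the
time, and those of time $T$ are absorbing, so the sources are time-homogeneous.

Let $p$ be a law on a set of symbols contained in $\mathcal C$, with all
probabilities multiples of $1/5$. A \emph{mode} is a most likely symbol. We
assume that $0$ is a mode, and put $\bar p=1-p(0)$. A source is \emph{driven
by} $p$ if it behaves as follows before time~$T$.
\begin{itemize}
  \item An initial random \emph{seed} determines a set
    $I\subseteq\{0,\dots,T-1\}$ of \emph{active} slots.
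  \item In each active slot $t$, a symbol $B_t\sim p$ is drawn independently of
    the past.
  \item The state $X_t$ is a function of the seed and the symbols drawn so far.
    It determines whether $t$ is active and, if so, the value of $B_t$.
  \item The distortion of an answer $c$ is $M\IND\{c\ne B_t\}$ in an active slot
    and zero in an inactive slot.
\end{itemize}

Fix a strategy. Let $C_t$ be the answer that $g_t$ gives to
$(Y_{0:t-1},\BLANK_1)$ if this answer is a mode, and let $C_t=0$ otherwise. The
transmitter \emph{deviates} in slot $t<T$ if
\[
  U_t\ne\IND\{t\in I,\ B_t\ne C_t\}.
\]
Let $\Delta$ be the event that it deviates at least once, and put
\[
  J_0\coloneqq\bar p\,\EXP\Big[\sum_{t\in I}\big(1+M\IND\{S_t=0\}\big)\Big].
\]

\begin{lemma}\label{lem:force}
  For a driven source and any strategy under \FULL, the expected cost of slots
  $0,\dots,T-1$ is at least $J_0+\PR(\Delta)/5$. It equals $J_0$ if the
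  transmitter never deviates and the receiver answers every blank with a mode
  and every packet with~$B_t$.
\end{lemma}
\begin{IEEEproof}
  Condition on the seed, the symbols before $t$, and $S_{0:t-1}$. Let
  $s=S_{t-1}$. If $t$ is inactive, a deviation costs~$1$. Suppose that $t$ is
  active. Then $U_t=\varphi(B_t)$ for some function $\varphi$, and the answers
  $c$ to $\BLANK_1$ and $c'$ to $\BLANK_0$ are determined. The conditional cost
  of the slot is at least
  \begin{multline*}
    \EXP\big[\varphi(B_t)+Q_{s1}M(1-\varphi(B_t))\IND\{B_t\ne c\}\big]\\
    +Q_{s0}M\,\PR(B_t\ne c').
  \end{multline*}
  Since $Q_{s1}M\ge2$, this is at least
  \[
    \PR(B_t\ne c)+\PR\big(\varphi(B_t)\ne\IND\{B_t\ne c\}\big)+Q_{s0}M\bar p .
  \]
  If $c$ is a mode, the first term is $\bar p$ and the second is the
  probability of a deviation. Otherwise, the first term is at least
  $\bar p+1/5$. In both cases, the cost is at least $\bar p(1+Q_{s0}M)$ plus one
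  fifth of the probability of a deviation. Taking expectations and summing over
  $t$ gives the bound. Under the stated conditions, an active slot costs
  exactly $\bar p(1+Q_{s0}M)$ and an inactive slot costs nothing.
\end{IEEEproof}

\subsection{A game played through silence}

In an \emph{erasure game}, a policy $\sigma$ picks a bit $\sigma_t(S_{0:t-1})$
in each slot $t<T$. This produces the word
\[
  w_t=\begin{cases}\sigma_t(S_{0:t-1}),&\text{if $S_t=1$},\\
  \bot,&\text{if $S_t=0$}.\end{cases}
\]
There are $m$ tests. Test $j$ consists of a set $I_j$ of at most $k$ slots and a
function $\psi_j\colon\{0,1,\bot\}^{I_j}\to\{0,1\}$. The loss of $\sigma$ is
\[
  L(\sigma)=\frac1m\sum_{j=1}^m\EXP[\psi_j(w_{I_j})],
\]
and $L^*$ is the minimum loss. Put $\delta=15^{-k}/10$ and
$J_{\max}=k(1+M)+1$.

\begin{lemma}\label{lem:sim}
  Fix $k$. From an erasure game one can compute in polynomial time an instance
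  with $O(mT)$ states, answers $\{0,1,*\}$ and distortion at most $M$, together
  with a number $J_1\in(0,J_{\max}-\delta/2]$, such that the following hold.
  \begin{enumerate}
    \item Every strategy under \FULL\ satisfies
      \[
        J(f,g)\ge J_1+\tfrac\delta2L(\sigma^g).
      \]
      Here $\sigma^g_t(s_{0:t-1})$ is $1$ if $g_t$ answers $1$ to the outputs
      $(\BLANK_{s_0},\dots,\BLANK_{s_{t-1}},\BLANK_1)$, and is $0$ otherwise.
    \item For every $\sigma$, some strategy under \FULL\ has cost
      $J_1+\frac\delta2L(\sigma)$. If $\sigma$ ignores the channel states, this
      strategy is also available under \BLIND.
  \end{enumerate}
  In particular, $J^*=J_1+\frac\delta2L^*\le J_{\max}$ under \FULL.
\end{lemma}
\begin{IEEEproof}
  The source is driven by $p(0)=p(1)=2/5$, $p(*)=1/5$. The seed consists of a
  uniform test index $G$ and an independent fair bit $\Theta$, called the
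  \emph{tag}. The active set is $I_G$. For every $t\le T$, the state $X_t$ lists
  $t$, $G$, $\Theta$ and the symbols drawn so far. There are at most
  $2\cdot3^km(T+1)$ such states.

  It remains to define the distortion in slot $T$. Let $\Lambda$ be the
  following matrix, with rows indexed by $0,1,\bot$ and columns by $0,1,*$:
  \[
    \Lambda=\frac15\begin{pmatrix}2&0&0\\0&2&0\\2&2&1\end{pmatrix},
    \quad
    \Lambda^{-1}=\frac52\begin{pmatrix}1&0&0\\0&1&0\\-2&-2&2\end{pmatrix}.
  \]
  For $b\in\{0,1,*\}^{I_j}$, define
  \[
    h_j(b)=\frac1{10}+\delta\sum_{w\in\{0,1,\bot\}^{I_j}}\psi_j(w)
    \prod_{t\in I_j}\Lambda^{-1}(b_t,w_t).
  \]
  The absolute row sums of $\Lambda^{-1}$ are at most $15$, so
  $0\le h_j\le1/5$. (Shifting signed weights in this way is a device from
  probabilistic automata~\cite{Tur69}.) Write $h=h_G(B_{I_G})$. The distortion
  of the answer $c$ in slot $T$ is $h\IND\{c\ne\Theta\}$.

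  For a policy $\sigma$, let $\mathcal N_\sigma$ be the event that
  $B_t=\sigma_t(S_{0:t-1})$ in every active slot with $S_t=1$. Given $G=j$ and
  the channel path, the probability that $B_{I_j}=b$ and $\mathcal N_\sigma$
  occurs is $\prod_{t\in I_j}\Lambda(w_t,b_t)$. The row sums of $\Lambda$ are
  $2/5$, $2/5$ and $1$. Summing over $b$, we get
  \begin{equation}\label{eq:key}
    \EXP[h\IND_{\mathcal N_\sigma}]
    =\tfrac1{10}\EXP\big[(2/5)^{\sum_{t\in I_G}S_t}\big]+\delta L(\sigma).
  \end{equation}
  The first term on the right does not depend on $\sigma$. Let $J_1$ be $J_0$
  plus half of that term. It lies in the stated range, and it is computed by
  multiplying $2\times2$ matrices for each test.

  For part~1, take $\sigma=\sigma^g$. On $\mathcal N_\sigma\setminus\Delta$, no
  packet arrives before $T$. Indeed, if $Y_{0:t-1}$ are blanks, then
  $C_t=\sigma_t(S_{0:t-1})$, and so $U_tS_t=0$. Let $c(S)$ be the answer of $g_T$
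  to $(\BLANK_{S_0},\dots,\BLANK_{S_T})$. On $\mathcal N_\sigma\setminus\Delta$,
  slot $T$ costs $h\IND\{c(S)\ne\Theta\}$ if $U_T=0$, and at least $1\ge h$ if
  $U_T=1$. The tag is independent of $G$, the symbols and the channel. Hence
  the expected cost of slot $T$ is at least
  \[
    \tfrac12\EXP[h\IND_{\mathcal N_\sigma}]-\tfrac15\PR(\Delta).
  \]
  Adding the bound of Lemma~\ref{lem:force} and using~\eqref{eq:key} proves
  part~1.

  For part~2, transmit exactly in the active slots with
  $B_t\ne\sigma_t(S_{0:t-1})$. Before $T$, answer both blanks with
  $\sigma_t(S_{0:t-1})$ and a packet with $B_t$. In slot $T$, answer $\Theta$ if
  any packet has arrived, and $0$ otherwise. No packet arrives exactly on
  $\mathcal N_\sigma$. By Lemma~\ref{lem:force}, the cost is
  $J_0+\frac12\EXP[h\IND_{\mathcal N_\sigma}]$, as claimed. The channel states
  are used only to evaluate~$\sigma$.
\end{IEEEproof}

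\subsection{Stochastic constraint systems}

A \emph{stochastic constraint system} has Boolean variables $V_1,\dots,V_n$,
each marked as chosen or random, and a list of constraints on at most $k_0$
variables each. The variables are set in order. A random variable is a new fair
bit, and a policy sets each chosen variable as a function of the earlier ones.
The \emph{defect} is the minimum expected fraction of violated constraints.
Randomized policies do not lower it. We use the following two known results.

\begin{property}\label{prop:pcp}
  There are constants $k_0$ and $\gamma\in(0,1)$ for which distinguishing
  defect $0$ from defect at least $\gamma$ is PSPACE-hard~\cite{CFLS97}, and is
  NP-hard for systems without random variables~\cite{ALMSS98}.
\end{property}

The first statement is the random debater theorem of Condon, Feigenbaum, Lund
and Shor, with one constraint for each coin sequence of their verifier. The
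second is the PCP theorem.

To turn such a system into an erasure game, fix an integer $r$ and give the
variables consecutive blocks of $4r$ slots. Decode each variable from its block
of the word $w$ as follows.
\begin{itemize}
  \item A chosen variable is the first letter other than $\bot$.
  \item For a random variable, split the block into $r$ groups of four slots.
    Find the first group whose channel states are $1011$ or $1101$, and decode
    $0$ or $1$, respectively.
\end{itemize}
A variable is \emph{undefined} if there is no such letter or group. The second
rule is von Neumann's method of extracting a fair bit, adapted to Markov chains
as in~\cite{Elias72}. Each constraint gives a test, which has value $0$ if all
its variables are defined and satisfy it, and value $1$ otherwise. Thus
$k=4rk_0$. Put $\eta=(1-2q^4)^r$.

\begin{lemma}\label{lem:csp}
  The game has the following properties.
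  \begin{enumerate}
    \item If the defect is $0$, some $\sigma$ has $L(\sigma)\le k_0\eta$. This
      $\sigma$ ignores the channel if there are no random variables.
    \item For any $\sigma$, let $V$ be the decoded assignment, with undefined
      chosen variables set to $0$ and undefined random variables set to
      independent auxiliary fair bits. Then each random $V_i$ is a fair bit
      independent of $V_{1:i-1}$. Moreover, $L(\sigma)$ is at least the expected
      fraction of constraints violated by $V$, which is at least the defect.
  \end{enumerate}
\end{lemma}
\begin{IEEEproof}
  Given the past, a group shows one of the two patterns with probability at
  least $2q^4$. A block containing such a group also contains an \textsc{on}
  slot. Hence a variable of either kind is undefined with probability at
  most~$\eta$. For part~1, follow a policy that never violates a constraint.
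  Read undefined random variables as $0$, and play each chosen value throughout
  its block. A test then fails only if one of its variables is undefined.

  For part~2, note that $1011$ and $1101$ have the same first state, the same
  last state and the same transition counts. Exchanging them in the first group
  that shows either pattern preserves the conditional probability of the block
  given the past, and flips the decoded bit. This proves the first claim. It
  follows that $V$ has the law produced by the randomized policy that draws
  each chosen $V_i$ from its conditional law given $V_{1:i-1}$. Finally, a
  constraint violated by $V$ has test value~$1$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:pspace}}

Choose the constant $r$ so that $k_0\eta\le\gamma/2$, and apply
Lemmas~\ref{lem:csp} and~\ref{lem:sim}. Under \FULL, defect $0$ gives
$J^*\le J_1+\delta\gamma/4$, while defect at least $\gamma$ gives
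$J^*\ge J_1+\delta\gamma/2$. The ratio of these bounds is at least
$1+\delta\gamma/(4J_{\max})$. By Property~\ref{prop:pcp}, the hardness claims of
part~1 hold for any $\varepsilon<\delta\gamma/(4J_{\max})$.

For part~2, use systems without random variables. The strategy that gives the
first bound is then available under \BLIND. The second bound still holds,
because every \BLIND\ strategy is a \FULL\ strategy.

\subsection{Proof of Theorem~\ref{thm:memory}, part 2}

Take $n$ random variables followed by $n$ chosen variables, with the $n$
constraints $V_i=V_{n+i}$. Choose the constant $r$ so that $2\eta\le1/8$. Then
$T=8rn$, the instance of Lemma~\ref{lem:sim} has $O(T^2)$ states, and
$L^*\le1/8$. Put $\varepsilon=\delta/(16J_{\max})$. If
$J(f,g)\le(1+\varepsilon)J^*$, then
\[
  \tfrac\delta2\big(L(\sigma^g)-L^*\big)\le\varepsilon J_{\max},
  \quad\text{and so}\quad L(\sigma^g)\le\tfrac14 .
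\]

Let $V$ be the assignment of Lemma~\ref{lem:csp} for $\sigma^g$. Run the
$\ell$-bit estimator on the blanks $\BLANK_{S_0},\BLANK_{S_1},\dots$, and let
$Z$ consist of its memory and the channel state at the end of the first $n$
blocks. Then $V_{n+1:2n}$ is a function of $Z$ and the later channel states.
Given $Z$, these states are independent of $V_{1:n}$. Let $H_2$ be the binary
entropy function. The data processing inequality, Fano's inequality and
concavity give
\begin{align*}
  \ell+1&\ge I(V_{1:n};V_{n+1:2n})
  \ge n-\sum_{i=1}^nH_2\big(\PR(V_i\ne V_{n+i})\big)\\
  &\ge n\big(1-H_2(1/4)\big)\ge\frac{T}{48r}.
\end{align*}
This proves the claim with $c=1/(96r)$, for all large $n$.

\section{Proof of the lower bound in Theorem~\ref{thm:nexp}}\label{sec:ack}

\subsection{Tilings as labelings of a hypercube}

The following problem is NEXP-complete; see~\cite{Pap94,BGIZ02}. The input is a
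set $\mathcal K$ of $\kappa\ge2$ tiles, two relations
$\mathcal R_1,\mathcal R_2\subseteq\mathcal K^2$, a tile $a_0$, and $n$ in unary.
A \emph{tiling} assigns a tile to each cell of $\{0,\dots,2^n-1\}^2$. The origin
must get $a_0$ and, for $e=1,2$, the tiles of a cell and of its successor in
direction $e$ must form a pair in $\mathcal R_e$. The question is whether a
tiling exists.

Put $N=2n$. Identify the cells with the vertices $z\in\{0,1\}^N$ by writing each
coordinate in the reflected Gray code~\cite[Sec.~7.2.1.1]{Knuth}. This code
starts from the zero word. The successor of a word of even weight is obtained
by flipping its first position. For odd weight, one flips the position after
the first $1$, and there is no successor if that $1$ is in the last position.

Let $\nu_e(z)\in\{1,\dots,N\}$ be the position of $z$ that is flipped by a step
in direction $e$, with $\nu_e(z)=0$ if there is no such step. The \emph{type} of
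$z$ is
\[
  \tau(z)=\big(F(z),\nu_1(z),\nu_2(z)\big),\qquad F(z)=\sum_{i=1}^N i\,z_i .
\]
The origin is the only vertex with $F=0$. Two vertices are \emph{adjacent} if
they differ in exactly one position. That position is the absolute difference
of their values of~$F$.

A \emph{label} is a pair $(\tau,a)$, where
$\tau=(F,\nu_1,\nu_2)\in\{0,\dots,N^2\}\times\{0,\dots,N\}^2$ and
$a\in\mathcal K$, subject to $a=a_0$ if $F=0$. Two labels $(\tau,a)$ and
$(\tau',a')$ are \emph{compatible} if $i\coloneqq|F-F'|$ is nonzero and, for
$e=1,2$,
\[
  \nu_e=i\Rightarrow(a,a')\in\mathcal R_e,\qquad
  \nu'_e=i\Rightarrow(a',a)\in\mathcal R_e .
\]
There are polynomially many labels. The definitions give the following.

\begin{property}\label{prop:tile}
  A map $a\colon\{0,1\}^N\to\mathcal K$ is a tiling if and only if every
  $(\tau(z),a(z))$ is a label and adjacent vertices have compatible labels.
\end{property}

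\subsection{The source and the distortion}

Put $n_0=\kappa(\kappa+1)$. Let $r$ be the least positive integer such that
\begin{equation}\label{eq:alpha}
  \alpha\coloneqq Q_{00}^{\,r-1}\le\frac{q^{3N+1}}{2n_0^2\,4^NN^2}.
\end{equation}
Then $r=O(N+\log\kappa)$. Let $\bar\omega=\alpha^N$ under \ACK\ and
$\bar\omega=1$ under \NONE, and put
\begin{equation}\label{eq:K}
  K=\frac{n_02^N\bar\omega}{q^{2N+1}\alpha^{N+1}},\qquad
  \xi=\frac1{5(1+2K)} .
\end{equation}

Let $T=2Nr$. Divide the slots before $T$ into consecutive blocks of length $r$,
named $(1,0),(1,1),\dots,(N,0),(N,1)$. The source is driven by $p(0)=3/5$,
$p(*)=2/5$, and all these slots are active. The seed is a tag $\Theta$, uniform
on a set of $\kappa+1$ values.

The sequence $B_{0:T-1}$ \emph{encodes} $z$ if, for every $i$, it equals $*$
throughout block $(i,z_i)$ and $0$ throughout block $(i,1-z_i)$. An automaton
with polynomially many states and access to $t$ can check whether some $z$ is
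encoded, and compute $\tau(z)$. It stores a failure flag, the first symbol of
the current pair of blocks, the partial sum of $F$, and the parity and the
position of the first $1$ of each half of $z$. For $t<T$, the state $X_t$
consists of $t$, $\Theta$, $B_t$ and the state of this automaton.

If some $z$ is encoded, then with probability $\xi$ the state $X_T$ is a
\emph{test state} $(\tau(z),a,\Theta)$, where $a$ is a new uniform tile. In all
other cases $X_T$ is a null state, in which every answer has distortion zero.
Each triple $(z,a,\theta)$ thus occurs with the same probability
\[
  u=(6/25)^{Nr}\,\xi/n_0,
\]
independently of the channel. Besides $0$ and $*$, there are three kinds of
answers:
\begin{itemize}
  \item a set of one label or of two compatible labels, which \emph{covers} the
    test states $(\tau,a,\theta)$ with $(\tau,a)$ in the set;
  \item a tag, which covers the test states having that tag;
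  \item the answer \emph{pass}.
\end{itemize}
The answers $0$, $*$ and pass cover nothing. In a test state, the distortion is
$0$ for a covering answer, $K$ for pass, and $2K$ otherwise. Compatible labels
have different types, so we have the following.

\begin{property}\label{prop:cover}
  Fix a type and an answer. The set of covered pairs $(a,\theta)$ is empty, or a
  \emph{row} (one tile with all $\kappa+1$ tags), or a \emph{column} (one tag
  with all $\kappa$ tiles). It is a row only if the answer contains the
  corresponding label. In particular, at most half of the $n_0$ pairs are
  covered.
\end{property}

\subsection{Reduction to the last slot}

Call a strategy \emph{obedient} if $U_t=\IND\{B_t=*\}$ for all $t<T$. Let
$J_T(f,g)$ be the expectation of the cost of slot $T$ times the indicator that
$X_T$ is a test state.

\begin{lemma}\label{lem:obedient}
  Under \ACK\ and under \NONE, $J^*$ is $J_0$ plus the minimum of $J_T$ over
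  obedient strategies.
\end{lemma}
\begin{IEEEproof}
  In an obedient strategy, change the answers before $T$ to those in
  Lemma~\ref{lem:force}, and keep silent in the null state. This leaves $J_T$
  unchanged and gives total cost $J_0+J_T$.

  Conversely, given $(f,g)$, let $f^\circ$ be obedient before $T$ and use $f_T$
  in slot $T$. Run $(f,g)$ and $(f^\circ,g)$ on the same source and channel
  paths. The only mode is $0$, so the runs agree outside the deviation event
  $\Delta$ of $(f,g)$. This event is determined before slot $T$, and given that
  past, a test state has probability at most $\xi$. Therefore
  \[
    J_T(f,g)\ge J_T(f^\circ,g)-\xi(1+2K)\PR(\Delta).
  \]
  By~\eqref{eq:K} and Lemma~\ref{lem:force},
  $J(f,g)\ge J_0+J_T(f^\circ,g)$.
\end{IEEEproof}

Call a block \emph{dead} if the channel is \textsc{off} in all its slots. Let
$O_z$ be the event that all the blocks $(i,z_i)$ are dead. If an obedient
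strategy is used and $z$ is encoded, then $O_z$ is exactly the event that no
packet arrives before~$T$.

For $\mathcal D\subseteq\{1,\dots,N\}$, let $O_{z,\mathcal D}$ be the part of
$O_z$ on which block $(i,1-z_i)$ is dead precisely for $i\in\mathcal D$. If $z$
and $z'$ differ only in position $i$, then
\begin{equation}\label{eq:edge}
  O_{z,\{i\}}=O_{z',\{i\}} .
\end{equation}
Given the past, a block is dead with probability between $q\alpha$ and $\alpha$,
and is not dead with probability at least $1/2\ge q$. The chain rule, together
with a union bound over pairs of positions for~\eqref{eq:p3}, gives
\begin{gather}
  (q\alpha)^N\le\PR(O_z)\le\alpha^N,\label{eq:p1}\\
  \PR(O_{z,\mathcal D},S_T=1)\ge q^{2N+1}\alpha^{N+1}
  \quad\text{if $|\mathcal D|\le1$},\label{eq:p2}\\
  \sum_{|\mathcal D|\ge2}\PR(O_{z,\mathcal D})\le N^2\alpha^{N+2}.\label{eq:p3}
\end{gather}
Let $\omega(z)=\PR(O_z)$ under \ACK\ and $\omega(z)=1$ under \NONE.
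By~\eqref{eq:p1}, $q^N\bar\omega\le\omega(z)\le\bar\omega$ in both cases.

Fix an obedient strategy. Under \NONE, the transmitter's information in a test
state is a function of $(z,a,\theta)$. Under \ACK\ the same is true on $O_z$,
where no packet has been acknowledged. This is the step that fails under \FULL.
Let $R_z$ be the set of pairs $(a,\theta)$ for which the transmitter, with this
information, is silent in slot $T$. As before, let $c(S)$ be the answer of $g_T$
to $(\BLANK_{S_0},\dots,\BLANK_{S_T})$, and write
$\rho_{z,a,\theta}=\rho((\tau(z),a,\theta),c(S))$. Then
\begin{equation}\label{eq:split}
  J_T/u\ge\sum_z(n_0-|R_z|)\,\omega(z)+D_0+D_1,
\end{equation}
where the sum accounts for transmissions and
\begin{align*}
  D_0&=\sum_z\sum_{(a,\theta)}
    \EXP\big[\rho_{z,a,\theta}\IND\{O_z,S_T=0\}\big],\\
  D_1&=\sum_z\sum_{(a,\theta)\in R_z}
    \EXP\big[\rho_{z,a,\theta}\IND\{O_z,S_T=1\}\big].
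\end{align*}
Equality holds in~\eqref{eq:split} if the receiver answers with the tag whenever
it has received a packet and, under \ACK, the transmitter is silent in slot $T$
whenever a packet has been acknowledged. By Property~\ref{prop:cover},
\begin{equation}\label{eq:D0}
  D_0\ge D_0^*\coloneqq n_0K\sum_z\PR(O_z,S_T=0),
\end{equation}
with equality if $c(S)$ is pass whenever $S_T=0$. Put
\[
  W=(n_0-\kappa-1)\sum_z\omega(z)+D_0^* .
\]

\begin{lemma}\label{lem:gap}
  If a tiling exists, some obedient strategy has
  $J_T/u\le W+q^N\bar\omega/2$. Otherwise, every obedient strategy has
  $J_T/u\ge W+q^N\bar\omega$.
\end{lemma}
\begin{IEEEproof}
  Let $a(\cdot)$ be a tiling, and let $R_z$ be the row of $a(z)$. When $S_T=1$,
  let $c(S)$ be the label of $z$ on $O_{z,\emptyset}$, and the labels of $z$ and
  $z'$ on the event~\eqref{eq:edge}. In all other cases let $c(S)$ be pass. This
  is well defined, because the dead blocks determine the vertex or the pair of
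  vertices, and the answers are allowed by Property~\ref{prop:tile}. Complete
  the strategy so that equality holds in~\eqref{eq:split}. Equality also holds
  in~\eqref{eq:D0}. Only the events $O_{z,\mathcal D}$ with $|\mathcal D|\ge2$
  contribute to $D_1$. By~\eqref{eq:p3}, \eqref{eq:K} and~\eqref{eq:alpha},
  \[
    D_1\le2^Nn_0KN^2\alpha^{N+2}
    =\frac{n_0^2\,4^NN^2\alpha\bar\omega}{q^{2N+1}}
    \le\frac{q^N\bar\omega}2 .
  \]
  This proves the first claim.

  Now suppose that there is no tiling, and fix an obedient strategy. Call a set
  of one vertex or of two adjacent vertices a \emph{conflict} if no single
  answer covers all the states $(\tau(z),a,\theta)$ with $z$ in the set and
  $(a,\theta)\in R_z$. We consider two cases.

  Suppose that there is a conflict. Take the event $O_{z,\emptyset}$ if it is a
  single vertex, and the event~\eqref{eq:edge} if it is a pair. For every
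  channel path in this event with $S_T=1$, at least one silent triple has
  distortion at least $K$. By~\eqref{eq:p2} and~\eqref{eq:K},
  \[
    D_1\ge n_02^N\bar\omega\ge n_0\sum_z\omega(z).
  \]
  Hence $J_T/u\ge D_0^*+D_1\ge W+q^N\bar\omega$.

  Suppose that there is no conflict. By Property~\ref{prop:cover},
  $|R_z|\le\kappa+1$ for every $z$. Equality requires $R_z$ to be the row of a
  tile $a(z)$ such that $(\tau(z),a(z))$ is a label. If equality held for all
  $z$, then the answer covering the rows of two adjacent vertices would contain
  both labels. These labels would be compatible, and $a(\cdot)$ would be a
  tiling by Property~\ref{prop:tile}. So $|R_z|\le\kappa$ for some $z$, and
  \eqref{eq:split} and~\eqref{eq:D0} give
  $J_T/u\ge W+\omega(z)\ge W+q^N\bar\omega$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:nexp}}

By Lemmas~\ref{lem:obedient} and~\ref{lem:gap}, a tiling exists if and only if
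\[
  J^*\le\beta\coloneqq J_0+u\big(W+q^N\bar\omega/2\big).
\]
The instance has polynomially many states, answers and slots, and all its
numbers have polynomial length. It remains to compute the sums over $z$ that
occur in $W$. Let $\tilde Q$ be $Q$ with the column of the \textsc{on} state
replaced by zeros. Choosing $z_i$ amounts to choosing which block of the $i$-th
pair is required to be dead, so
\[
  \sum_z\PR(O_z,S_T=s)=\big[(\tilde Q^rQ^r+Q^r\tilde Q^r)^NQ\big]_{1s}.
\]
Thus $\beta$ is computable in polynomial time, and the reduction is complete.

\section{Conclusion}

For finite sources and a fixed Gilbert-Elliott channel with positive rational
transition probabilities, the complexity of finite-horizon remote estimation
with acknowledgments is decided by who sees the channel state. The problem is
NP-complete if neither agent is shown the state, PSPACE-complete if the receiver
sees it and feeds it back, and NEXP-complete if the receiver sees it and does
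not. In the second case, near-optimal estimators may need memory proportional
to the horizon, and so the simple estimator that Chakravorty and Mahajan found
for autoregressive sources has no counterpart for general finite sources.

Our proofs leave two questions open. One is whether the same bounds hold for a
fixed distortion such as Hamming distortion. The other is how hard it is to
approximate the optimal cost within a constant factor when the state is not fed
back.

\end{document}
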